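# Collision Counting Needs Logarithmically Many Tables, Even When They Are Learned from the Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Collision Counting LSH (C2LSH) keeps $m$ sorted tables and takes as candidates the objects that collide with the query in many of them. With random projections as tables, $m=O(\varepsilon^{-2}\log n)$ suffices for $(1+\varepsilon)$-approximate $k$-nearest neighbor search in Euclidean space. We ask whether tables fitted to the database can do better. We allow arbitrary orderings of the data, and we let each query choose its best interval in every table for free.

Suppose that the ratio $1+\varepsilon$ is at most a constant smaller than $\sqrt2$, that $k\ge(\ln n)^7/\varepsilon^4$, and that $n/k$ is large. We prove that $\Theta(\varepsilon^{-2}\log(n/k))$ tables are necessary and sufficient to obtain $k/2$ approximate neighbors among $O(k)$ candidates. For small enough $\varepsilon$, the lower bound holds even with $n^{0.99}$ candidates. The hard database is a uniform sample of a hypercube. For such data and uniform queries the constant $\sqrt2$ is sharp: at that ratio a constant number of tables suffices in every dimension.

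### Categories and Subject Descriptors

H.3.1 [**Content Analysis and Indexing**]: Indexing Methods

### Keywords

Collision Counting, Data-Dependent Hashing, Lower Bounds

## 1. INTRODUCTION

Many methods for nearest neighbor (NN) search in high dimension first select a small set of candidates and then compute their true distances. Locality-Sensitive Hashing (LSH) [9] makes the selection with polynomially many hash tables. The C2LSH method of Gan, Feng, Fang and Ng [4] needs only $m=O(\log n)$ tables, because it counts the tables in which an object collides with the query. Each table lists all $n$ objects, so $m$ determines the size of the index.

The tables of C2LSH are random projections that ignore the data. A natural way to shrink the index is to learn them instead. For a single neighbor, learning is very powerful if computation is free: the Voronoi diagram is a perfect hash table. For this reason, the known lower bound for data-dependent LSH [1] limits the description length of the hash functions. However, C2LSH also answers $k$-NN queries, and then the same trick takes $k$ tables.

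In this paper we show that, for ratios below $\sqrt2$ and $k$ at least polylogarithmic, learning saves at most a constant factor in the worst case. We assume nothing about how the tables are described or computed. The bound is tight in $n$, $k$ and the ratio $1+\varepsilon$ simultaneously, in the range given in Theorem 1.

Counting bits does not explain this result. A query in our hard instance has only $O(\varepsilon^{-2}\log n)$ bits, so the endpoints of $O(\varepsilon^{-2})$ intervals could encode it completely. A direct communication argument also fails, since an object of a known database can be named with $\log_2 n$ bits. We therefore work in two steps. First we use entropy to bound what tables can do on the whole hypercube. Then we show that tables fitted to a random sample do essentially no better, even if they use only a small, carefully chosen part of the sample.

Section 2 gives background, and Section 3 defines the model and states the lower bound. Section 4 proves it, and Section 5 shows that it is tight. Sections 6 and 7 cover related work and conclusions.

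## 2. PRELIMINARIES

### 2.1 Problem Settings

A database $D$ consists of $n$ objects in $\mathbb R^d$. Objects have distinct IDs but may share coordinates. Let $r_k(q)$ be the Euclidean distance from a query $q$ to its $k$-th nearest object. Throughout, we write
$$c=1+\varepsilon,\qquad L=\ln(n/k).$$

**Definition 1.** A candidate set *answers $q$ within budget $K$* if it has at most $K$ objects, of which at least $k/2$ are within distance $c\,r_k(q)$ of $q$.

The $c$-approximate $k$-NN problem of [4] demands more, so our lower bound applies to it too.

### 2.2 The C2LSH Method

A C2LSH table is a list of buckets sorted along a random line. A query starts at its own bucket in each table and extends its scan to neighboring buckets, a process called *virtual rehashing*. An object becomes a candidate once it has been seen in $l$ tables. MedRank [3] and QALSH [8] work similarly. The virtual rehashing of C2LSH uses integer ratios, while QALSH supports every ratio above 1.

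In all three methods, the scanned part of each table is an interval. This is the only feature of their tables that we retain.

### 2.3 Entropy

We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, and $H_2$ for the binary entropy function. All are measured in nats.

**Observation 1.** *If two signs have joint distribution $\pi$, their mutual information is at least $8(\pi_{++}\pi_{--}-\pi_{+-}\pi_{-+})^2$.*

Indeed, the $\ell_1$ distance from $\pi$ to the product of its marginals is $4|\pi_{++}\pi_{--}-\pi_{+-}\pi_{-+}|$, and Pinsker's inequality applies.

## 3. DATA-DEPENDENT COLLISION COUNTING

### 3.1 Tables, Plans and Candidates

A *rule* is a function $f:\{0,1\}^m\to\{0,1\}$ with $f(0,\dots,0)=0$. A *rule family* is a set of at most $2^m$ rules, fixed before the database is seen. Collision counting uses the $m$ threshold rules, "at least $l$ bits are 1". Our lower bound holds for every rule family, and our upper bounds use only thresholds.

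**Definition 2.** An *index with $m$ tables* consists of $m$ linear orders of $D$ and a *plan* for each query. A plan is a rule from the family together with one interval, possibly empty, in each order. An object *collides* in a table if it lies in that table's interval. It is a *candidate* if the rule accepts its $m$ collision bits.

The orders may be arbitrary functions of $D$, and the plan may be an arbitrary function of $D$ and $q$. We charge nothing for finding or scanning the intervals.

The *label* of an object is the vector of its $m$ ranks. We allow all labels $u\in\{0,\dots,n\}^m$. A plan has endpoints $a_i,b_i\in\{\frac12,\dots,n+\frac12\}$, and $u$ collides in table $i$ if $a_i<u_i<b_i$. Thus no plan accepts the zero label, and the number of plans is at most
$$M=2^m(n+1)^{2m}.$$

### 3.2 The Lower Bound

**THEOREM 1.** *Fix constants $c_0$ and $\alpha$ in either of the following ways:*

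*(a) $c_0\in(1,\sqrt2)$ is arbitrary, and $\alpha>0$ is small enough;*

*(b) $\alpha\in(0,1)$ is arbitrary, and $c_0>1$ is close enough to 1.*

*Then there is a constant $\gamma>0$ with the following property. Suppose that*
$$1<c\le c_0,\qquad k\ge(\ln n)^7/\varepsilon^4,\qquad m\le\gamma L/\varepsilon^2,$$
*and fix a rule family. For a suitable $d=O(L/\varepsilon^2)$, let $D$ consist of $n$ independent uniform points of $\{\pm1\}^d$. With probability $1-o(1)$, every index of $D$ with $m$ tables answers only an $o(1)$ fraction of the queries in $\{\pm1\}^d$ within budget $k(n/k)^\alpha$.*

Here and in Section 4, $L$ is sufficiently large and $o(1)$ refers to $L\to\infty$. All implicit constants and rates depend only on $c_0$ and $\alpha$. By averaging, every randomized index of such a database has a query that it answers with probability $o(1)$.

### 3.3 Two Properties of a Hard Instance

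Let $\Omega=\{\pm1\}^d$, and let $Q$ be the uniform distribution on pairs $(x,y)\in\Omega^2$. We think of $x$ as an object and $y$ as a query. For a radius $\rho$, call a pair *good* if it belongs to
$$G=\{(x,y):\|x-y\|\le c\rho\}.$$

An *oblivious scheme* is a map $h$ from $\Omega$ to labels together with a map $g$ from $\Omega$ to plans. Its *accepted set* is $A=\{(x,y):g(y)\text{ accepts }h(x)\}$. We will choose $d$, $\rho$ and a constant $\zeta\in(0,\frac12]$ so that two properties hold:

- $\mathcal P_1$: $Q(\|x-y\|\le\rho)\ge2e^{-L}$.
- $\mathcal P_2$: Every oblivious scheme with $m$ tables satisfies
$$Q(A\cap G)\le e^{-(\alpha+\zeta)L}Q(A)+e^{-(1+\zeta)L}.$$

The first gives most queries $k$ neighbors within distance $\rho$. The second says that an oblivious scheme cannot collect enough good pairs without accepting far too many others.

## 4. THEORETICAL ANALYSIS

### 4.1 From Intervals to Rectangles

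A *rectangle* is a product of two subsets of $\Omega$. Let $N=\lceil16(m+L)\rceil$.

**LEMMA 1.** *The accepted set $A$ of an oblivious scheme contains a disjoint union $U$ of rectangles such that:*

1. *$Q(A\setminus U)\le e^{-2L}$;*
2. *there are at most $e^{25(m+L)}$ rectangles;*
3. *each $x$, and each $y$, occurs in at most $2^m\binom N{2m}$ of them.*

PROOF. Consider two players holding $x$ and $y$. The second player announces the rule of $g(y)$. It remains to decide $2m$ comparisons, each between an integer known to the first player and a half-integer known to the second. The players handle them in a fixed order.

Given the transcript so far, the inputs are uniform on a rectangle. For each of the two numbers being compared, choose a median among the values it takes on this rectangle. The two medians are distinct. Fix a number $z$ strictly between them that is not a multiple of $\frac12$. In one *step*, each player announces whether their number exceeds $z$. If the two bits differ, the step *succeeds* and decides the comparison. Otherwise they repeat the step on the smaller rectangle. By independence, each step succeeds with conditional probability at least $\frac14$.

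Stop after $N$ steps, counting any steps after completion as successes. The number $Z$ of successes satisfies $\mathbb E\,2^{-Z}\le(7/8)^N$. Hence the protocol is unfinished with probability at most $4^m(7/8)^N\le e^{-2L}$.

Let $U$ be the union of the rectangles of the finished, accepting transcripts. There are at most $2^m4^N\le e^{25(m+L)}$ of them. Given either input alone, a finished transcript is determined by the rule and by the $2m$ steps at which the bits differ. This proves the third claim. □

**Observation 2.** *If $\mathcal P_2$ fails, then some $U$ as in Lemma 1 satisfies*
$$Q(U\cap G)\ge\tfrac12\max\{e^{-(\alpha+\zeta)L}Q(U),\ e^{-(1+\zeta)L}\}.\tag{1}$$

This holds because a violating scheme has $Q(A\cap G)\ge2e^{-2L}$, so passing from $A$ to $U$ loses at most half of its good pairs.

### 4.2 Ratios Close to 1

For $\lambda>0$, define the distribution
$$P_\lambda(x,y)=Q(x,y)\,e^{\lambda\langle x,y\rangle}/\cosh^d\lambda.$$
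Under $P_\lambda$, the products $x_iy_i$ are independent with mean $\tanh\lambda$. We will use the elementary bounds
$$\ln\cosh\lambda\le\lambda^2/2,\qquad\lambda\tanh\lambda-\ln\cosh\lambda\le\lambda^2/2.\tag{2}$$

The next lemma says that a union of few rectangles cannot be fairly likely under $P_\lambda$ and very unlikely under $Q$.

**LEMMA 2.** *Let $U$ be a nonempty disjoint union of at most $e^B$ rectangles. Put $\Lambda=\lambda^2d/2$, $p=\ln(1/P_\lambda(U))$ and $\Delta=B+(\sqrt p+\sqrt\Lambda)^2$. Then*
$$\ln\frac1{Q(U)}\le p+2\sqrt{p\Lambda}+4\Lambda\sqrt{\Delta/d}.$$

PROOF. See Appendix A. □

**LEMMA 3.** *Let $\alpha\in(0,1)$ and $\zeta=(1-\alpha)^2/100$. If $\varepsilon\le\zeta^2/6$ and $m\le\zeta^3L/(1800\varepsilon^2)$, then $\mathcal P_1$ and $\mathcal P_2$ hold for some $\rho$ and some $d=O(L/\varepsilon^2)$.*

PROOF. Set
$$\lambda=6\varepsilon/\zeta,\qquad d=\lfloor2(1-3\zeta)L/\lambda^2\rfloor,\qquad\rho^2=2d(1-\lambda-3\varepsilon).$$
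Then $\lambda\le\zeta\le0.01$ and $d\ge L/\lambda^2$. Also, $\Lambda=\lambda^2d/2$ lies between $(1-3\zeta)L-1$ and $(1-3\zeta)L$. Recall that $\|x-y\|^2=2(d-\langle x,y\rangle)$.

First we prove $\mathcal P_1$. Let $\mu=(1+\zeta)\lambda$. By Chebyshev's inequality, the event
$$|\langle x,y\rangle-d\tanh\mu|\le2\sqrt d$$
has $P_\mu$-probability at least $\frac34$. On this event,
$$\langle x,y\rangle/d\ge\mu-\mu^3/3-2/\sqrt d\ge\lambda+\zeta\lambda/2=\lambda+3\varepsilon,$$
so $\|x-y\|\le\rho$. On the same event, (2) gives
$$\ln(P_\mu/Q)\le\mu^2d/2+2\mu\sqrt d\le(1-\zeta)L+2\sqrt{2L}.$$
Its $Q$-probability is therefore at least $2e^{-L}$.

Next suppose that $\mathcal P_2$ fails, and take $U$ satisfying (1). Since $c^2\le1+3\varepsilon$, we have $c^2\rho^2<2d(1-\lambda)$. Thus good pairs have $\langle x,y\rangle>\lambda d$. By (2), $P_\lambda\ge e^\Lambda Q$ on $G$, and in particular $Q(G)\le e^{-\Lambda}$. The two parts of (1) now give
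$$p=\ln\frac1{P_\lambda(U)}\le5\zeta L,\qquad\ln\frac1{Q(U)}\ge(1-\alpha-5\zeta)L.$$

Apply Lemma 2 with $B=25(m+L)$. Then $\Delta\le27L+25m\le\zeta d$, because $27L/d\le27\zeta^2\le\zeta/2$ and $25m/d\le\zeta/2$. Dividing the conclusion of Lemma 2 by $L$, we obtain
$$1-\alpha\le10\zeta+(2\sqrt5+4)\sqrt\zeta<10\sqrt\zeta=1-\alpha,$$
a contradiction. □

### 4.3 Ratios Below $\sqrt2$

For larger ratios we use a much denser database. The intuition is that two nearly independent members of one bucket differ in about twice as many coordinates as each differs from the bucket's center. The following observation expresses this in terms of entropy.

**Observation 3.** *If two signs differ with probability $\delta$ and have mutual information $\iota$, then their joint entropy is at most $H_2(\delta)+2\delta+(2\iota)^{1/4}$.*

PROOF. The inequality $\ln(1+w)\le\sqrt w$ gives $H_2(a)\le2\sqrt{a(1-a)}$. Conditioning on whether the signs differ therefore bounds the joint entropy by $H_2(\delta)+\delta+2\sqrt{\pi_{++}\pi_{--}}$. By Observation 1, $\pi_{++}\pi_{--}\le\delta^2/4+\sqrt{\iota/8}$, and the claim follows. □

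**LEMMA 4.** *For every $c_0\in(1,\sqrt2)$ there is $\zeta\in(0,\frac12]$ with the following property. If $c\le c_0$ and $m\le\zeta L$, then $\mathcal P_1$ and $\mathcal P_2$ hold with $\alpha=\zeta$, for some $\rho$ and some $d=O(L)$.*

PROOF. Fix $\tau>0$ so small that $\sigma=c_0^2\tau<\frac12$ and
$$H_2(\tau)>\tfrac12H_2(\sigma)+\sigma.\tag{3}$$
This is possible because the difference of the two sides is $(1-c_0^2/2)\tau\ln(1/\tau)-O(\tau)$.

The fraction of pairs at Hamming distance at most $\tau d$ is $\exp(-d(\ln2-H_2(\tau))+O(\ln d))$. Choose the largest $d$ for which this fraction is at least $2e^{-L}$, and let $\rho=2\sqrt{\tau d}$. Then $\mathcal P_1$ holds, good pairs have Hamming distance at most $\sigma d$, and
$$L=d(\ln2-H_2(\tau))+O(\ln d)\le d.\tag{4}$$

Suppose that $\mathcal P_2$ fails, and take $U$ satisfying (1). Let $(X,Y)$ be uniform on $U\cap G$, and let $\Pi$ be the rectangle containing it. We bound $H(X,Y\mid\Pi)$ from both sides.

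**Lower bound.** By the third claim of Lemma 1, both $H(\Pi\mid X)$ and $H(\Pi\mid Y)$ are at most
$$J=m\ln2+\ln\binom N{2m}\le\zeta\,(1+2\ln(45/\zeta))\,d,$$
where we used $m\le\zeta L$ and $N\le33L$. Hence $H(\Pi)\le d\ln2+J-H(X\mid\Pi)$, and likewise for $Y$. Averaging the two inequalities gives
$$H(\Pi)\le d\ln2+J-\tfrac12H(X,Y\mid\Pi).$$
On the other hand, (1) gives
$$H(\Pi)+H(X,Y\mid\Pi)=H(X,Y)\ge2d\ln2-(1+\zeta)L-\ln2.$$
Together with (4), these imply
$$\frac{H(X,Y\mid\Pi)}{2d}\ge H_2(\tau)-2\zeta\,(1+\ln(45/\zeta))-o(1).\tag{5}$$

**Upper bound.** Let $W_i=(\Pi,X_{<i},Y_{<i})$. Under $Q$, conditioning on a rectangle and on the two prefixes leaves $x_i$ and $y_i$ independent. Relative entropy to a product distribution is at least the mutual information. So the chain rule for the relative entropy to $Q(\cdot\mid\Pi)$, Jensen's inequality and (1) give
$$\sum_iI(X_i;Y_i\mid W_i)\le\mathbb E\ln\frac{Q(\Pi)}{Q(\Pi\cap G)}\le\ln\frac{Q(U)}{Q(U\cap G)}\le3\zeta d.$$
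We also have $\sum_i\Pr[X_i\ne Y_i]\le\sigma d$. Apply Observation 3 for each value of each $W_i$ and sum. Its bound is concave, and increasing for $\delta\le\frac12$, so
$$H(X,Y\mid\Pi)/d\le H_2(\sigma)+2\sigma+(6\zeta)^{1/4}.\tag{6}$$

For a sufficiently small constant $\zeta$, (5) and (6) contradict (3). □

### 4.4 Removing the Dependence on the Data

We now pass from oblivious schemes to arbitrary indexes. A direct union bound fails, because there are $(n!)^m$ choices of tables. Instead we replace the plans by plans chosen from a short labeled sample. An index may draw all its answers from a few objects, so we repeat the argument while halving the number of objects in use.

For an index and a query $y$, let $\mathrm{cand}(y)$ be the number of candidates. Let $\mathrm{good}(y)$ be the number of candidates that form a good pair with $y$. Put $\Gamma=d+\ln M$.

**LEMMA 5.** *Let $0<\eta\le\frac19$ and $\xi>0$. Suppose that every oblivious scheme satisfies*
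$$Q(A\cap G)\le\eta\,Q(A)+\xi/n.\tag{7}$$
*Let $b$ be an integer with $\Gamma\le b\le n/4$, and let $T=\lceil\log_2(n/b)\rceil$. With probability at least $1-e^{-b}$ over a uniform database, every index satisfies*
$$\mathbb E_y\,\mathrm{good}(y)\le9\eta\,\mathbb E_y\,\mathrm{cand}(y)+3\,(b+200T\xi+2\Gamma^2T^2).$$

PROOF. Let $\theta=1/T$ and $\eta_i=\eta\left(\frac{1+\theta}{1-\theta}\right)^i$ for $0\le i\le T$. Since $T\ge2$, we have $\eta_i\le9\eta\le1$. For a point $x$, a label $u$, a query $y$ and a plan $v$, define the payoff
$$\phi_i(x,u,y,v)=\mathbf 1[v\text{ accepts }u]\,(\mathbf 1_G(x,y)-\eta_i).$$
Checking its three possible values shows that, for $i\ge1$,
$$\phi_i+\theta\phi_i^2\le(1+\theta)\phi_{i-1}.\tag{8}$$

Write the database as $x_1,\dots,x_n$. Let $V_i$ be the maximum of
$$\sum_{j\in S}\mathbb E_y\,\phi_i(x_j,u_j,y,g(y))$$
over all sets $S$ of at most $2^ib$ objects, all labels $u_j$, and all maps $g$ from queries to plans. Clearly $V_0\le b$. We claim that, with the stated probability, every $1\le i\le T$ satisfies
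$$V_i\le(1+\theta)(V_{i-1}+200\xi)+2\Gamma^2T.\tag{9}$$
The lemma follows, because $2^Tb\ge n$ and $(1+\theta)^T<3$.

Fix $i$, and put $s=2^ib$ and $t=\lfloor s/\Gamma\rfloor\ge s/(2\Gamma)$.

**Plans chosen from a sample have little payoff.** For a list $Z$ of $t$ pairs $(x,u)$, define
$$\Phi_Z(y,v)=\sum_{(x,u)\in Z}\phi_i(x,u,y,v).$$
Let $g_Z(y)$ be the first plan maximizing $\Phi_Z(y,\cdot)$. There are at most $e^{\Gamma t}\le e^s$ lists, and this collection of maps $g_Z$ does not depend on the database. Put
$$\psi_Z(x)=\max_u\mathbb E_y\,\phi_{i-1}(x,u,y,g_Z(y)).$$
The zero label shows that $\psi_Z\ge0$. The maximizing labels and $g_Z$ form an oblivious scheme, so (7) gives $\mathbb E_x\psi_Z(x)\le\xi/n$. By Markov's inequality, the set $\{x:\psi_Z(x)>200\xi/s\}$ has measure at most $s/(200n)$. The probability that it contains at least $s/2$ objects is at most
$$\binom n{s/2}\Big(\frac s{200n}\Big)^{s/2}\le(e/100)^{s/2}\le e^{-1.8s}.$$

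Summing over all lists and all $i\ge1$ gives a total probability of at most $e^{-b}$. Assume from now on that none of these events occurs. The objects in the exceptional set of $Z$ then contribute at most $V_{i-1}$ in total, and each other object contributes at most $200\xi/s$. Thus, for every $Z$, every $S$ with $|S|\le s$, and all labels,
$$\sum_{j\in S}\mathbb E_y\,\phi_{i-1}(x_j,u_j,y,g_Z(y))\le V_{i-1}+200\xi.\tag{10}$$

**Plans chosen from a sample are nearly optimal.** Take $S$, $(u_j)$ and $g$ attaining $V_i$. Pad $S$ with zero-labeled entries to size $s$, and let $Z$ consist of $t$ independent uniform entries. Fix $y$, and write
$$F_i(v)=\sum_{j\in S}\phi_i(x_j,u_j,y,v),$$
with $F_{i-1}$ defined in the same way. By (8) and the bound $e^z\le1+z+z^2$ for $|z|\le1$, every plan $v$ satisfies
$$\mathbb E_Z\,e^{\theta\Phi_Z(y,v)}\le\exp\big(\theta(1+\theta)\tfrac ts F_{i-1}(v)\big).$$
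Divide by the right side, sum over the plans, and use Jensen's inequality. This gives
$$\mathbb E_Z\max_v\big[\Phi_Z(y,v)-(1+\theta)\tfrac tsF_{i-1}(v)\big]\le\frac{\ln M}\theta\le\Gamma T.$$
By the definition of $g_Z$, we also have
$$\mathbb E_Z\Phi_Z(y,g_Z(y))\ge\mathbb E_Z\Phi_Z(y,g(y))=\tfrac tsF_i(g(y)).$$
Therefore
$$F_i(g(y))\le(1+\theta)\,\mathbb E_ZF_{i-1}(g_Z(y))+2\Gamma^2T.$$
Averaging over $y$ and applying (10) proves (9). □

### 4.5 Proof of Theorem 1

In case (b), Lemma 3 provides $\mathcal P_1$ and $\mathcal P_2$. In case (a), Lemma 3 with $\alpha=\frac12$ covers all $\varepsilon$ up to an absolute constant $\varepsilon_0$. For larger $\varepsilon$ we use Lemma 4, which applies once $\gamma\le\zeta\varepsilon_0^2$. A lower bound for one budget holds for every smaller budget. It therefore suffices to derive the theorem from $\mathcal P_1$ and $\mathcal P_2$.

By $\mathcal P_2$, condition (7) holds with $\eta=e^{-(\alpha+\zeta)L}$ and $\xi=ke^{-\zeta L}$. Take $b=\lfloor k/L\rfloor$. Then $T=O(L)$ and $\Gamma=O((\ln n)^2/\varepsilon^2)$. The assumption on $k$ gives $\Gamma\le b$ and
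$$b+200T\xi+2\Gamma^2T^2=o(k).$$

Suppose that the conclusion of Lemma 5 holds, and consider any index. Replace each plan that exceeds the budget $ke^{\alpha L}$ by a plan with empty intervals. This does not change which queries are answered. Now
$$\mathbb E_y\,\mathrm{good}(y)\le9ke^{-\zeta L}+o(k)=o(k).$$
So only an $o(1)$ fraction of the queries have $\mathrm{good}(y)\ge k/2$.

By $\mathcal P_1$ and the symmetry of the cube, the number of objects within distance $\rho$ of a fixed query is binomial with mean at least $2k$. It is below $k$ with probability at most $e^{-k/4}$. By Markov's inequality, with probability $1-o(1)$, all but an $o(1)$ fraction of the queries have $r_k(y)\le\rho$. Such a query can be answered only if $\mathrm{good}(y)\ge k/2$. This proves Theorem 1. □

## 5. TIGHTNESS

We use one simple operation below. Under a threshold rule, shortening an interval by one position removes at most one candidate. Hence any larger candidate set can be *trimmed* to exactly $k$ objects.

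### 5.1 Number of Tables

The matching upper bound is the analysis of [4, 8], restated for Definition 1.

**LEMMA 6.** *Let $1<c\le2$. For every database and query, $m=\lceil50(L+3)/\varepsilon^2\rceil$ random projections answer the query within budget $k$ with probability at least $0.9$.*

PROOF. Sort table $i$ by the inner product with a standard Gaussian vector $a_i$. Let $r=r_k(q)$, and use the interval $|\langle a_i,o-q\rangle|\le r$. Objects within distance $r$ collide with probability at least $p_1=\Pr[|\mathcal N(0,1)|\le1]$. Objects beyond $cr$ collide with probability at most $p_2=\Pr[|\mathcal N(0,1)|\le1/c]$. Here $p_1-p_2\ge\varepsilon/5$.

Use the threshold $\lceil m(p_1+p_2)/2\rceil$. By Hoeffding's inequality, an object of either kind is misclassified with probability at most $e^{-m\varepsilon^2/50}\le k/(20n)$. With probability at least $0.9$, at most $k/2$ objects are misclassified. The candidate set, trimmed if necessary, then answers $q$. □

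With $\ln n$ in place of $L$, the same proof returns $k$ objects that are all within distance $c\,r_k(q)$. Thus, in the range of Theorem 1 and for $k\le n^{1-\Omega(1)}$, that task too requires exactly $\Theta(\varepsilon^{-2}\log n)$ tables.

### 5.2 Approximation Ratio

**THEOREM 2.** *Let $c\ge\sqrt2$, let $k\le n$ be sufficiently large, and let $d$ be arbitrary. For a uniform database and an independent uniform query in $\{\pm1\}^d$, a randomized index with 100 tables answers the query within budget $k$ with probability at least $\frac34$.*

PROOF. Let $v_t$ be the size of a Hamming ball of radius $t$, and take the least $t$ with $nv_t/2^d\ge0.9k$. By Chebyshev's inequality, with probability $1-O(1/k)$ the $k$-th neighbor of $q$ is at Hamming distance at least $t$.

Make each point of the cube a *center* independently with probability $\min\{1,2/v_t\}$. For each object, list the centers within Hamming distance $t$ in a fixed order. Table $i$ groups the objects by their $i$-th center, and puts objects with fewer than $i$ centers last.

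With probability at least $1-e^{-2}$, some center is within Hamming distance $t$ of $q$. Let $z$ be the first such center. The plan takes the group of $z$ in every table, with threshold 1.

The point $z$ is independent of the database, so its ball of radius $t$ contains at least $0.8k$ objects with probability $1-O(1/k)$. Each of them is a candidate unless it has at least 100 other centers. Given $q$, $z$ and the database, the expected number of other centers is at most 2, so this happens with probability at most $0.02$. Hence more than a quarter of these objects are lost with probability at most $0.08$.

If none of these failures occurs, there are at least $0.6k$ candidates. All are within Hamming distance $2t$ of $q$, and so within Euclidean distance $\sqrt2\,r_k(q)$. Trim if necessary. The total failure probability is at most $e^{-2}+0.08+O(1/k)<\frac14$. □

For arbitrary databases, some restriction on $c$ is also necessary. Greedily choose disjoint sets of $k$ objects in order of increasing enclosing radius, and store each set contiguously. The $k$ nearest neighbors of $q$ meet a chosen set of radius at most $r_k(q)$. So one table suffices for $c\ge3$. This is the standard ball-packing argument; compare the 3-approximate scheme of [6].

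### 5.3 Number of Neighbors

Some lower bound on $k$ is necessary in Theorem 1, since $k$ tables always suffice: each interval can be a single nearest neighbor. We have not optimized the condition $k\ge(\ln n)^7/\varepsilon^4$.

## 6. RELATED WORK

Collision counting is developed in [3, 4, 8], which give upper bounds for random projections. O'Donnell, Wu and Zhou [13] bound the collision probabilities of a data-independent hash family. Andoni and Razenshteyn [1] prove a bound for data-dependent families of sublinear description length, also by comparing a random database with the whole cube. Lemma 5 needs no such restriction. It uses instead the fact that each query must retrieve many objects.

The closest model is that of Goswami, Jacob and Pagh [6], who study approximate $k$-NN when locating the right disk blocks is free. Their lower bounds cover $\ell_\infty$ at ratios below 3, and Hamming and Euclidean space at ratios $1+O(1/k)$. They count blocks read, whereas we allow long intervals to be scanned and combined for free. The cell-probe bounds of [14] likewise charge for memory accesses. The quantity $\varepsilon^{-2}\log n$ is also a lower bound on the dimension of distance-preserving embeddings [11] and on the bits per object in nearest neighbor sketches [10]. Neither bound implies ours, because our tables need not preserve distances and each one holds about $\log n$ bits per object.

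Two of our proofs build on earlier ideas. The conditioning in Appendix A comes from the interactive data-processing arguments of Liu, Cuff and Verdú [12] and of Hadar, Liu, Polyanskiy and Shayevitz [7]. We adapt it to events of small probability, since an index may ignore almost all acceptable neighbors. Choosing a best response from a labeled sample goes back to Goldreich, Goldwasser and Ron [5], and is used in subsampling theorems such as [2]. Lemma 5 combines this idea with a halving recursion, which makes the error small relative to $k$ instead of $n$.

## 7. CONCLUSION

We have determined, up to a constant factor, how many tables collision counting needs when the tables may depend on the data without restriction. For ratios $1+\varepsilon\le c_0<\sqrt2$, for $k\ge(\ln n)^7/\varepsilon^4$ and for large $n/k$, the answer with $O(k)$ candidates is $\Theta(\varepsilon^{-2}\log(n/k))$. Random projections already attain it. On uniform hypercube data and queries, the requirement falls to a constant at ratio $\sqrt2$. This paper does not settle smaller values of $k$, or worst-case databases at ratios between $\sqrt2$ and 3.

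## APPENDIX

### A. PROOF OF LEMMA 2

Let $(X,Y)$ have distribution $\tilde P=P_\lambda(\cdot\mid U)$, and let $\Pi$ be the rectangle containing it.

**First, we bound $\mathrm{KL}(\tilde P\|Q)$ from both sides.** We have $\mathrm{KL}(\tilde P\|P_\lambda)=p$. For every $a>0$, the variational inequality for relative entropy and Hoeffding's lemma give
$$a\,(\mathbb E\langle X,Y\rangle-d\tanh\lambda)\le p+a^2d/2.$$
Optimizing over $a$ yields $\mathbb E\langle X,Y\rangle\le d\tanh\lambda+\sqrt{2dp}$. By (2),
$$\mathrm{KL}(\tilde P\|Q)=p+\lambda\,\mathbb E\langle X,Y\rangle-d\ln\cosh\lambda\le(\sqrt p+\sqrt\Lambda)^2.\tag{11}$$

Now split this relative entropy according to $\Pi$. The distribution of $\Pi$ contributes at least $\ln(1/Q(U))$, by the log-sum inequality. Within a rectangle, $Q$ is a product distribution. Hence
$$\mathrm{KL}(\tilde P\|Q)\ge\ln\frac1{Q(U)}+I(X;Y\mid\Pi).\tag{12}$$

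**Second, we bound $I(X;Y\mid\Pi)$ from below.** Let $W_i=(\Pi,X_{<i},Y_{>i})$. By the chain rule,
$$I(X;Y\mid\Pi)=\sum_iI(X_i;Y\mid\Pi,X_{<i})\ge\sum_iI(X_i;Y_i\mid W_i).$$

Fix a value of $W_i$, and let $\pi$ be the conditional distribution of $(X_i,Y_i)$. Since $\Pi$ is a rectangle, the sums over $x_{>i}$ and over $y_{<i}$ separate. Thus $\pi_{ab}=f_1(a)f_2(b)e^{\lambda ab}$ for some nonnegative $f_1,f_2$. It follows that $\pi_{++}\pi_{--}=e^{4\lambda}\pi_{+-}\pi_{-+}$, and so
$$\pi_{++}\pi_{--}-\pi_{+-}\pi_{-+}=2\sinh(2\lambda)\Big(\prod_{a,b}\pi_{ab}\Big)^{1/2}.$$
Let $\omega_i$ be the total variation distance from $\pi$ to the uniform distribution. By Observation 1, the mutual information of $\pi$ is at least
$$\frac{\lambda^2}2\prod_{a,b}(4\pi_{ab})\ge\frac{\lambda^2}2\Big(1-\sum_{a,b}\max\{0,1-4\pi_{ab}\}\Big)=\frac{\lambda^2}2(1-4\omega_i).$$
Therefore
$$I(X;Y\mid\Pi)\ge\Lambda\Big(1-\frac4d\sum_i\mathbb E\,\omega_i\Big).\tag{13}$$

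**Third, we bound the average of $\omega_i$.** Since $\Pi$ is a function of $(X,Y)$, (11) gives
$$H(X,Y\mid\Pi)=2d\ln2-\mathrm{KL}(\tilde P\|Q)-H(\Pi)\ge2d\ln2-\Delta.$$
So both $H(X\mid Y,\Pi)$ and $H(Y\mid X,\Pi)$ are at least $d\ln2-\Delta$. Conditioning cannot increase entropy, and hence
$$H(X_i,Y_i\mid W_i)\ge H(Y_i\mid\Pi,X,Y_{>i})+H(X_i\mid\Pi,X_{<i},Y).$$
Summing over $i$ gives $\sum_iH(X_i,Y_i\mid W_i)\ge2d\ln2-2\Delta$. By the inequalities of Pinsker and Jensen,
$$\frac1d\sum_i\mathbb E\,\omega_i\le\sqrt{\Delta/d}.$$

Substituting this into (13) and combining with (11) and (12), we get
$$\ln\frac1{Q(U)}\le(\sqrt p+\sqrt\Lambda)^2-\Lambda+4\Lambda\sqrt{\Delta/d},$$
which is the claim of Lemma 2. □
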